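# Exact Laws for Minimum Risk Kernel Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel classifier can have the optimal discriminant function in its hypothesis space and still fail to learn an optimal decision rule. We determine exactly when this failure is impossible. On a compact input space, a regularized kernel machine with a convex margin loss attains the minimum probability of error on every problem whose log-odds it can represent if and only if its kernel is characteristic or its loss satisfies $\phi'(-t)=e^{\gamma t}\phi'(t)$ for some $\gamma>0$. The cost parameter may be held fixed. For the quadratic kernel and two equally likely normal classes in dimension at least two, we prove a stronger dichotomy for losses of polynomial growth. If the loss satisfies this identity, the machine attains the minimum error for every pair of classes. Otherwise it fails for almost every pair. These results correct the minimum error assertion in Reeves' *Fundamental Laws of Binary Classification* and replace it with necessary and sufficient conditions.

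**Key words.** minimum probability of error, discriminant functions, inverse problem of binary classification, support vector machines, characteristic kernels, losses of logistic type, normal distributions

## 1. Recovering Discriminant Functions from Data

Decision theory identifies the best binary classifier: it follows the sign of the log-odds. Learning theory supplies practical algorithms, which minimize a convex loss over a space of functions. When that space contains the log-odds, it is natural to expect the algorithm to find the best classifier eventually.

Reeves [14] makes this expectation the main assertion of her paper. Her *direct problem* (Theorem 11.1) represents an optimal discriminant function as a finite kernel expansion with an offset. Her *inverse problem* (Theorem 23.1) asserts that a support vector machine with squared slack variables yields a system of minimum error probability, whatever the class densities. The kernel is quadratic or Gaussian, the cost parameter is fixed, and the motivating examples are normal classes.

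Two sufficient conditions for such a conclusion are known. The first concerns the kernel. If its function space is dense, a suitably regularized machine with a calibrated loss is consistent [1, 18, 19, 21]. The second concerns the loss. For the logistic and exponential losses, and for a larger family studied by Eguchi and Copas, the ideal score is proportional to the log-odds, so it suffices that the space contain the log-odds [7, 8, 15].

Less is known about necessity. Steinwart, Hush and Scovel [20] characterize function classes that approximate the minimal risk of a loss. However, a machine can miss the minimal convex risk and still get every sign right. This happens for linear classifiers under suitable assumptions on the inputs [4, 11]. The known examples of failure use specially constructed linear problems [3, 5, 12]. These results leave open whether some other combination of kernel and loss always succeeds, and whether failure is rare among ordinary distributions.

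We answer both questions. Theorem 6.1 shows that **the two known sufficient conditions are the only possibilities**. Whenever both fail, there is a distribution whose log-odds is a finite kernel expansion with an offset, yet on which the excess error stays bounded away from zero. The kernel may have infinite rank, and the loss need not be strictly convex or everywhere differentiable.

Theorem 9.1 shows that **failure is typical for normal classes**. With the quadratic kernel and equal priors, each loss succeeds either on all normal pairs or on a set of Lebesgue measure zero. The hinge and squared hinge losses belong to the second group.

### 1.1 Outline of the Paper

Section 2 defines the machines. Section 3 attaches a plane curve to each loss, Section 4 passes from samples to populations, and Section 5 constructs a measure that exposes a gap in a function space. Section 6 combines these tools to solve the inverse problem for general kernels. Sections 7 and 8 study the equilibrium equations of normal classes, and Section 9 solves their inverse problem. Section 10 summarizes the findings.

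### 1.2 Preliminary Remarks

A finite sample generally cannot identify an optimal rule, so we interpret attainment of the minimum error as a large-sample statement. Even in this sense, the assertion of [14] turns out to be false for the quadratic kernel. No result of [14] is used below, and we make no claim about its symmetry laws.

The principles behind our sufficiency statements belong to the works cited above. The new contributions are the necessity statement of Theorem 6.1 and the almost-everywhere statement of Theorem 9.1.

## 2. First Principles of Kernel Classifiers

### 2.1 Notation and Assumptions

Let $(X,Y)$ take values in $\mathcal X\times\{-1,1\}$, with

$$
\mathbb P(Y=1\mid X=x)=\sigma(L(x)),\qquad \sigma(u)=\frac1{1+e^{-u}}.
$$

We call the log-odds $L$ the *discriminant function*. A score $f$ predicts $\operatorname{sgn}f$, where $\operatorname{sgn}0=1$. Its error probability exceeds the minimum by

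$$
\mathcal E(f)=\mathbb E\Big[\tanh\big(|L(X)|/2\big)\,\mathbf 1\{\operatorname{sgn}f(X)\ne\operatorname{sgn}L(X)\}\Big].\tag{2.1}
$$

Throughout, a *loss* is a convex nonincreasing function $\phi:\mathbb R\to[0,\infty)$ that is $C^2$ outside a finite set $\mathcal K$, with $0\notin\mathcal K$ and $\phi'(0)<0$. This includes the hinge, squared hinge, logistic and exponential losses. Let $\psi$ be minus the right derivative of $\phi$. It is nonnegative and nonincreasing, and it tends to zero at $+\infty$. We write $R(f)=\mathbb E\,\phi(Yf(X))$.

### 2.2 The Optimization Algorithm

Let $k$ be a positive semidefinite kernel with reproducing kernel Hilbert space $\mathcal H$. Put

$$
V=\mathcal H+\mathbb R,\qquad V_0=\operatorname{span}\big(\{1\}\cup\{k(\cdot,x):x\in\mathcal X\}\big).
$$

Given $N$ independent observations, let $\hat f_N=\hat\kappa+\hat\kappa_0$ be any measurable choice of minimizer of

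$$
\frac12\|\kappa\|_{\mathcal H}^2+\frac{C_N}{2}\sum_{i=1}^N\phi\big(Y_i(\kappa(X_i)+\kappa_0)\big),\qquad \kappa\in\mathcal H,\quad\kappa_0\in\mathbb R.\tag{2.2}
$$

A minimizer exists when both labels occur, because the objective is then continuous, convex and coercive. Otherwise we put $\hat f_N=0$. For $\phi(t)=(1-t)_+^2$ and constant $C_N$, this is program (12.1) of [14].

A deterministic sequence $C_N>0$ is *admissible* if it is bounded and $NC_N\to\infty$. Every positive constant is admissible.

### 2.3 Conditions on the Loss and the Kernel

**Definition 2.1.** A loss is of *logistic type* if, for some $\gamma>0$,

$$
\psi(-t)=e^{\gamma t}\psi(t)\quad\text{for almost every }t.\tag{2.3}
$$

The name follows [7]. The losses $\log(1+e^{-t})$ and $e^{-t}$ are examples. Identity (2.3) forces $\psi>0$ everywhere, so no loss that vanishes at large margins is of logistic type.

In Sections 4–6, $\mathcal X$ is a compact metric space, $k$ is continuous, and $\mathcal H$ separates points.

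**Definition 2.2.** The kernel is *characteristic* if $V$ is uniformly dense in $C(\mathcal X)$.

By the Hahn–Banach theorem, this agrees with the usual definition that kernel means distinguish probability measures [17].

## 3. The Locus of Optimal Scores

The conditional risk of a score $t$ at log-odds $u$ is

$$
c(u,t)=\sigma(u)\phi(t)+\sigma(-u)\phi(-t).
$$

We study the locus

$$
\Gamma=\{(u,t)\in\mathbb R^2:\ t\text{ minimizes }c(u,\cdot)\}.
$$

### 3.1 Shape of the Locus

The first lemma records standard properties of optimal scores.

**Lemma 3.1.**

1. The locus $\Gamma$ contains the origin and satisfies $\Gamma=-\Gamma$. It is the graph of a nondecreasing function on $\mathbb R$, with its jumps filled by vertical segments.
2. The map $(u,t)\mapsto u+t$ is a homeomorphism from $\Gamma$ to $\mathbb R$. If $p\notin\Gamma$, there is $p'\in\Gamma$ such that the coordinates of $p-p'$ have strictly opposite signs.
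3. If $u\ne0$, then $\Delta(u):=\phi(0)-\min_t c(u,t)>0$, and $c(u,t)\ge\phi(0)$ whenever $ut\le0$.

**Proof.** Each $c(u,\cdot)$ is convex and coercive, so its minimizers form a nonempty compact interval. Continuity makes $\Gamma$ closed. The identity $c(-u,-t)=c(u,t)$ gives the symmetry and shows that $(0,0)\in\Gamma$.

The function $t\mapsto\phi(t)-\phi(-t)$ is strictly decreasing. Adding the optimality inequalities at two points of $\Gamma$ therefore gives $(u-u')(t-t')\ge0$. These facts prove part 1. Part 2 holds for every filled graph of a nondecreasing function on $\mathbb R$. Part 3 follows from convexity and $\partial_tc(u,0)=-\psi(0)\tanh(u/2)$. ∎

### 3.2 Straight and Curved Loci

The next lemma gives a geometric meaning to Definition 2.1.

**Lemma 3.2.** If $\phi$ is of logistic type, then $\Gamma$ is the line $u=\gamma t$. Otherwise, for each $\rho\in(0,1)$ there are $p,p'\in\Gamma$ such that $\rho p+p'$ has negative first coordinate and positive second coordinate.

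**Proof.** For $\pm t\notin\mathcal K$,

$$
\partial_tc(u,t)=\sigma(-u)\big(\psi(-t)-e^u\psi(t)\big).\tag{3.1}
$$

Under (2.3), this has the sign of $\gamma t-u$ for almost every $t$, which proves the first statement.

Now suppose that $\rho\Gamma\subseteq\Gamma$. Near the origin, points of $\Gamma$ satisfy $u=\zeta(t)$, where $\zeta(t)=\log(\psi(-t)/\psi(t))$. This function is $C^1$ near zero, with $\zeta(0)=0$ and $\gamma:=\zeta'(0)\ge0$. Every $(u,t)\in\Gamma$ then satisfies

$$
u=\lim_{n\to\infty}\rho^{-n}\zeta(\rho^nt)=\gamma t.
$$

Since every real $u$ occurs, $\gamma>0$ and $\Gamma$ is the whole line. By (3.1), the loss is of logistic type.

For any other loss, there is consequently a point $p\in\Gamma$ with $\rho p\notin\Gamma$. Apply Lemma 3.1(2) to $\rho p$, and use $\Gamma=-\Gamma$ to arrange the signs. ∎

## 4. Large-Sample Behavior of the Algorithm

With a fixed cost, the immediate bound on $\|\hat\kappa\|_{\mathcal H}$ is of order $\sqrt N$. We show that this still controls a Lipschitz version of the risk.

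### 4.1 A Lipschitz Minorant

Given $B>0$, choose $M>B$ with $\pm M\notin\mathcal K$ and $\psi(M)\le\frac12e^{-B}\psi(0)$. Let $\phi_M$ equal $\phi$ on $[-M,M]$ and continue along its tangent lines outside this interval. Then $\phi_M$ is convex and $\psi(-M)$-Lipschitz, and $\phi_M\le\phi$. Define $c_M$ and $R_M$ using $\phi_M$.

For $|u|\le B$,

$$
b(u):=-\partial_tc(u,-M)=\sigma(u)\psi(-M)-\sigma(-u)\psi(M)\ge b_0:=\tfrac12\sigma(-B)\psi(0).\tag{4.1}
$$

The slopes of $c_M(u,\cdot)$ to the left and right of $[-M,M]$ are $-b(u)$ and $b(-u)$. Hence $c_M(u,\cdot)$ has the same minimum and minimizers as $c(u,\cdot)$, and

$$
c_M(u,t)\ge b_0(|t|-M).\tag{4.2}
$$

### 4.2 Comparison with a Fixed Score

**Lemma 4.1.** Suppose that $|L|\le B$ and $(C_N)$ is admissible. For every $g\in V$ and $\varepsilon>0$,

$$
\mathbb P\big(R_M(\hat f_N)>R(g)+\varepsilon\big)\longrightarrow0.
$$

**Proof.** Hats on risks denote sample averages. Comparison with zero in (2.2) gives $\|\hat\kappa\|_{\mathcal H}\le J\sqrt N$, where $J^2=\phi(0)\sup_NC_N$. Comparison with $g$ gives

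$$
\hat R_M(\hat f_N)\le\hat R(\hat f_N)\le R(g)+o_{\mathbb P}(1).\tag{4.3}
$$

Choose $D>\mathbb E|g(X)|$ with $b_0(D-M)>R(g)+1$, and put

$$
\mathcal F_N=\{f=\kappa+\kappa_0:\ \|\kappa\|_{\mathcal H}\le J\sqrt N,\ \mathbb E|f(X)|\le D\}.
$$

With independent random signs $\epsilon_i$, symmetrization and the contraction inequality [10, Theorem 4.12] give

$$
\mathbb E\sup_{\mathcal F_N}|\hat R_M-R_M|\le4\psi(-M)\,\mathbb E\sup_{f\in\mathcal F_N}\Big|\frac1N\sum_i\epsilon_if(X_i)\Big|.\tag{4.4}
$$

Let $(e_j)$ be an orthonormal basis of the separable space $\mathcal H$. Since $\sum_je_j(x)^2=k(x,x)$, the tails $\tau_n=\sum_{j>n}\mathbb Ee_j(X)^2$ tend to zero. Let $\Pi$ be the orthogonal projection in $L^2(P_X)$ onto the span of $1,e_1,\dots,e_n$. This span has an orthonormal basis of bounded functions, so $\|\Pi f\|_2\le K_nD$ on $\mathcal F_N$, with $K_n$ independent of $N$. Moreover,

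$$
f-\Pi f=\sum_{j>n}\langle\kappa,e_j\rangle_{\mathcal H}(e_j-\Pi e_j).
$$

Applying Cauchy–Schwarz to each part bounds the last expectation in (4.4) by

$$
K_nD\sqrt{(n+1)/N}+J\sqrt{\tau_n}.
$$

Letting first $N$ and then $n$ tend to infinity shows that (4.4) tends to zero.

For large $N$, we have $g\in\mathcal F_N$. If $\hat f_N\notin\mathcal F_N$, the segment joining them contains some $f\in\mathcal F_N$ with $\mathbb E|f(X)|=D$. Convexity and (4.3) give $\hat R_M(f)\le R(g)+o_{\mathbb P}(1)$, whereas (4.2) gives $R_M(f)>R(g)+1$. This event has probability tending to zero. On its complement, (4.3) and (4.4) prove the lemma. ∎

## 5. Balanced Measures of Kernel Spaces

Suppose that $k$ is not characteristic. We construct a signed measure that annihilates $V$ and is the only obstruction to a certain one-sided approximation. The choice of an extremal annihilating measure is inspired by de Branges' proof of the Stone–Weierstrass theorem [6].

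### 5.1 One-Sided Approximation

We use Mazur's theorem: a continuous convex function on a separable Banach space is Gâteaux differentiable on a dense set [13, Theorem 1.20].

**Lemma 5.1.** There are a Borel probability measure $m$ and a Borel function $s:\mathcal X\to\{-1,1\}$ with the following properties.

1. Every $f\in V$ satisfies $\int sf\,dm=0$.
2. If $z\in C(\mathcal X)$ and $\int sz\,dm<-2\alpha<0$, there is a uniformly bounded sequence $f_j\in V_0$ with
$$
m\{s(f_j-z)\ge\alpha\}\longrightarrow1.
$$

**Proof.** The continuous seminorm $\delta(z)=\inf_{f\in V_0}\|z-f\|_\infty$ vanishes on $V$, because $V_0$ is uniformly dense in $V$. It is not identically zero. By Mazur's theorem and homogeneity, it has a Gâteaux derivative $\nu$ at some $z_0$ with $\delta(z_0)=1$.

We have $|\nu(z)|\le\delta(z)\le\|z\|_\infty$ and $\nu(z_0)=1$. Thus $\nu$ is a signed measure of total variation at most one that annihilates $V$. Choose $v_j\in V_0$ such that $e_j=z_0-v_j$ satisfies $\|e_j\|_\infty\to1$. Since $\nu(e_j)=1$, the total variation equals one. Writing $d\nu=s\,dm$ proves part 1.

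The nonnegative functions $\|e_j\|_\infty-se_j$ have integrals tending to zero. Hence $se_j\to1$ in $L^1(m)$.

For $z$ as in part 2, differentiability gives $t>0$ and $v\in V_0$ with

$$
\|z_0+tz-v\|_\infty\le1-2\alpha t.
$$

The functions $f_j=(v-v_j)/t$ are uniformly bounded. Since $z_0+tz-v=e_j+t(z-f_j)$, they satisfy

$$
s(f_j-z)\ge2\alpha+\frac{se_j-1}{t}.
$$

The last term tends to zero in measure. ∎

### 5.2 Opposing Imbalances

A curved locus allows log-odds and optimal scores to be unbalanced in opposite directions.

**Lemma 5.2.** If $\phi$ is not of logistic type, there are $\alpha>0$ and a continuous map $(U,T):\mathcal X\to\Gamma$ such that

$$
\int sU\,dm<-2\alpha,\qquad\int sT\,dm>2\alpha,\qquad m\{U=T=0\}>0.
$$

**Proof.** Since $1\in V$, the sets $\{s=1\}$ and $\{s=-1\}$ each have mass $1/2$. The restrictions of $m$ to these sets cannot both be point masses, since $V$ would then fail to separate the two points. Split one of the sets into Borel sets $E_0,E_1$ of positive measure, and call the other $E_2$.

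Apply Lemma 3.2 with $\rho=2m(E_1)$. The map $z$ equal to $(0,0)$, $sp$ and $sp'$ on $E_0$, $E_1$ and $E_2$, respectively, takes values in $\Gamma$. It satisfies $\int sz\,dm=(\rho p+p')/2$.

Identify $\Gamma$ with $\mathbb R$ by Lemma 3.1. Lusin's theorem gives uniformly bounded continuous maps into $\Gamma$ that agree with $z$ outside sets of arbitrarily small measure. A sufficiently close one has all three properties for some $\alpha>0$. ∎

## 6. The Inverse Problem for General Kernels

We can now characterize the machines that attain the minimum error whenever they can represent the discriminant function.

**Theorem 6.1.** Let $k$ be a continuous kernel on a compact metric space, and suppose that $\mathcal H$ separates points. Let $\phi$ be a loss and $(C_N)$ an admissible sequence. The following statements are equivalent.

1. For every distribution with $L\in V$, we have $\mathcal E(\hat f_N)\to0$ in probability.
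2. The kernel is characteristic, or the loss is of logistic type.

If statement 2 fails, there are a distribution with $L\in V_0$ and a number $\varepsilon_0>0$ such that, for every admissible sequence,

$$
\mathbb P\big(\mathcal E(\hat f_N)\ge\varepsilon_0\big)\longrightarrow1.\tag{6.1}
$$

### 6.1 Proof of Sufficiency

Let $L\in V$ and $R^*=\mathbb E\min_tc(L(X),t)$. If the loss is of logistic type, then $R(L/\gamma)=R^*$.

If the kernel is characteristic, consider the smallest minimizer of $c(L(x),\cdot)$. This is a bounded Borel function of $x$. By Lusin's theorem and density, it is the almost-everywhere limit of a uniformly bounded sequence in $V$. Thus $\inf_VR=R^*$ in either case.

Choose $B>\|L\|_\infty$. Lemma 4.1 shows that the nonnegative quantity $R_M(\hat f_N)-R^*$ tends to zero in probability. Lemma 3.1(3) also applies to $c_M$, which has the same minimum as $c$ and the same value and slope at zero. Consequently, for every $\eta>0$,

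$$
\mathcal E(\hat f_N)\le\mathbb P\big(0<\Delta(L(X))<\eta\big)+\frac{R_M(\hat f_N)-R^*}{\eta}.
$$

Let $N\to\infty$ and then $\eta\downarrow0$. ∎

### 6.2 Proof of Necessity

Suppose that statement 2 fails. We construct a score with the wrong sign on a set of positive measure. We then weight the input space so that correcting this sign increases the convex risk.

**Step 1: The discriminant function and its competitor.** Take $m,s,U,T,\alpha$ from Section 5, and put $S=\{U=T=0\}$. Apply Lemma 5.1 to $U$ and $-T$. We obtain uniformly bounded sequences $L_j,g_j\in V_0$ such that

$$
G_j=\{sL_j\ge sU+\alpha,\ \ sg_j\le sT-\alpha\}
$$

has measure tending to one. Let $B\ge\alpha$ bound $|U|$, $|T|$ and all $|L_j|,|g_j|$. Choose $M$ as in Section 4.1. For a given $j$, write $u=sL_j$ and $v=sg_j$.

**Step 2: The weights.** Define

$$
\tau(x)=\begin{cases}v(x),&x\in G_j\setminus S,\\-M,&\text{otherwise},\end{cases}
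\qquad
w(x)=-\frac1{\partial_t^+c_M(u(x),\tau(x))}.
$$

We check that $w$ is positive and bounded. Outside $G_j\setminus S$, this follows from (4.1). On $G_j\setminus S$, the pair $(u(x),v(x))$ lies in the compact set

$$
\{(u,v)\in[-B,B]^2:\ u\ge u'+\alpha,\ v\le t'-\alpha\text{ for some }(u',t')\in\Gamma\cap[-B,B]^2\}.
$$

On this set, monotonicity of $\Gamma$ places $v$ strictly to the left of every minimizer of $c_M(u,\cdot)$. Thus $\partial_t^+c_M(u,v)<0$. The right derivative is an infimum of continuous difference quotients, so it is upper semicontinuous and has a negative maximum on the set. This proves the claim. The Lipschitz bound also gives $w\ge1/\psi(-M)$.

**Step 3: Pointwise comparisons.** The convex function

$$
\Phi_x(t)=w(x)c_M(u(x),t)+t
$$

has right derivative zero at $\tau(x)$, and is therefore minimized there. Put $D_x(t)=\Phi_x(t)-\Phi_x(v(x))$. For all $t$,

$$
D_x(t)\ge0\quad\text{on }G_j\setminus S,\qquad D_x(t)\ge-K\quad\text{elsewhere},\tag{6.2}
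$$

where $K=\phi(-M)/b_0+2M$.

On $G_j\cap S$, we have $-M<v\le-\alpha$, and $\Phi_x$ is nondecreasing on $[-M,\infty)$. Since $\psi(M)<\psi(0)\le\psi(-M)$,

$$
\Phi_x'(0)=1-\frac{\psi(0)(\sigma(u)-\sigma(-u))}{b(u)}>0.
$$

It follows that $\Phi_x(0)-\Phi_x(-\alpha)>0$. With $w=1/b(u)$, this difference is a positive continuous function of $u\in[-B,B]$ alone. Hence there is $\eta>0$, independent of $j$, such that

$$
D_x(t)\ge\eta\qquad\text{for }x\in G_j\cap S,\quad t\ge0.\tag{6.3}
$$

**Step 4: The distribution.** Fix $j$ so large that

$$
2\eta':=\eta\,m(G_j\cap S)-K\,m(G_j^c)>0.
$$

Let $Z=\int w\,dm$. Take input distribution $dP_X=w\,dm/Z$ and discriminant function $L_j$. For $f\in V$, put

$$
W(f)=G_j\cap S\cap\{sf<0\}.
$$

We have $c_M(L_j,f)=c_M(u,sf)$ and $R_M(g_j)=R(g_j)$. Lemma 5.1(1), followed by (6.2) and (6.3), now gives

$$
Z\big(R_M(f)-R(g_j)\big)=\int D_x(s(x)f(x))\,dm(x)\ge2\eta'-(\eta+K)m(W(f)).
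$$

By Lemma 4.1, with probability tending to one the left side is at most $\eta'$ at $f=\hat f_N$. In that event, $m(W(\hat f_N))\ge\eta'/(\eta+K)$.

On $W(\hat f_N)$, we have $sL_j\ge\alpha$ and $s\hat f_N<0$. Formula (2.1) therefore proves (6.1) with

$$
\varepsilon_0=\frac{\eta'\tanh(\alpha/2)}{Z\,\psi(-M)(\eta+K)}.
$$

Neither the distribution nor this number depends on $(C_N)$. ∎

### 6.3 Consequences for Support Vector Machines

For the algorithm of [14], the criterion reduces to a condition on the kernel.

**Corollary 6.2.** For the hinge or squared hinge loss and any fixed cost $C>0$, statement 1 of Theorem 6.1 holds exactly when the kernel is characteristic. On an infinite compact subset of $\mathbb R^d$, it holds for Gaussian kernels of every bandwidth and fails for every polynomial kernel $(1+x^Tx')^n$ with $n\ge1$.

**Proof.** These losses are not of logistic type. Gaussian kernel spaces are dense in the continuous functions on compact sets [18]. The polynomial kernel spaces separate points but have finite dimension. ∎

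The distribution constructed in Section 6.2 need not have a density. We next show that the quadratic kernel already fails on normal classes.

## 7. Equilibrium Equations for Normal Classes

From now on, $\mathcal X=\mathbb R^d$ with $d\ge2$, and $k(x,x')=(1+x^Tx')^2$. Thus $V$ consists of the polynomials of degree at most two. We assume that $\phi$ has at most polynomial growth. The same is then true of $\psi$, since $\psi(t)\le\phi(t-1)$.

Fix $\pi\in(0,1)$. The classes have priors $\pi,1-\pi$ and normal densities $p_1,p_2$, with means $\mu_1,\mu_2$ and positive definite covariances $\Sigma_1,\Sigma_2$. Write

$$
\pi p_1=e^{A+L/2},\qquad(1-\pi)p_2=e^{A-L/2},\qquad A,L\in V.
$$

Call the pair *nontrivial* if $L$ takes both signs. For $\pi=1/2$, this just means $p_1\ne p_2$.

### 7.1 The Equilibrium Requirement

For $a>0$ and a polynomial $P$, define

$$
\chi_a(l)=e^{l/2}\psi(al)-e^{-l/2}\psi(-al),\qquad
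\Lambda(P)=\int P\,\chi_a(L)\,e^A\,dx.
$$

The function $\chi_a$ is odd. The *equilibrium equations* are

$$
\Lambda(h)=0\qquad\text{for all }h\in V.\tag{7.1}
$$

The following lemma connects these equations to the trained machine.

**Lemma 7.1.** Suppose that $NC_N\to\infty$ almost surely. The costs may depend on the sample.

1. If $\phi$ is of logistic type, then $\mathcal E(\hat f_N)\to0$ almost surely.
2. Suppose that the pair is nontrivial, $\Sigma_1\ne\Sigma_2$, and (7.1) has no solution $a>0$. Then $\liminf_N\mathcal E(\hat f_N)\ge\varepsilon_0$ almost surely, for some $\varepsilon_0>0$ independent of the costs.

**Proof.** The risk is finite and convex on $V$. It is coercive because

$$
R(f)\ge\psi(0)\int|f|\min\{\pi p_1,(1-\pi)p_2\}\,dx.
$$

After rescaling, (2.2) is the empirical risk plus a fixed squared seminorm divided by $NC_N$. Almost surely, it converges to $R$ on a countable dense subset of $V$. For finite convex functions on a finite-dimensional space, such convergence is locally uniform [16, Theorem 10.8]. Hence the distance from $\hat f_N$ to the compact set $\operatorname{argmin}_VR$ tends to zero. Also, $\mathcal E$ is continuous at every nonzero $f\in V$, because the zero set of $f$ is null.

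For a loss of logistic type, Lemma 3.2 shows that $L/\gamma$ is the unique minimizer. This proves part 1 when $L\ne0$. When $L=0$, all classifiers are optimal.

For part 2, it suffices to show that every minimizer is nonzero and has positive excess error. The derivative of $R$ at zero in direction $L$ is

$$
-2\psi(0)\int L\sinh(L/2)e^A\,dx<0,
$$

so zero is not a minimizer.

Suppose that $f\ne0$ and $\mathcal E(f)=0$. Then $fL\ge0$ everywhere. Changing both signs if necessary, assume that the quadratic part of $L$ is positive on an open cone of directions. Choose $x_0$ with $L(x_0)<0$. On each line through $x_0$ in one of these directions, $L$ has two simple roots, and $f$ vanishes at both. Thus $f=aL$ on all these lines, where $a=f(x_0)/L(x_0)$. They cover an open set, so $f=aL$ identically, with $a>0$.

The level sets of $L$ are null, so dominated convergence shows that the derivative of $R$ at $aL$ in direction $h$ is $-\Lambda(h)$. By hypothesis, $aL$ cannot be a minimizer. ∎

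### 7.2 A Suitable Coordinate System

Call a nontrivial pair *generic* if the following conditions hold:

- The eigenvalues of $\Sigma_2^{-1}\Sigma_1$ are distinct and different from one.
- In coordinates that diagonalize both covariances, no coordinate of $\mu_1-\mu_2$ vanishes.

Generic pairs form an open set of full measure among nontrivial pairs. Simultaneous diagonalization and completion of squares give affine coordinates in which

$$
L(x)=l_0+\sum_{i=1}^d\lambda_ix_i^2,\qquad e^{A(x)}\propto e^{-|x-\theta|^2/2}.\tag{7.2}
$$

The two classes then have coordinate variances $1/(1\mp\lambda_i)$ and means $\theta_i/(1\mp\lambda_i)$. Thus the $\lambda_i$ are distinct and nonzero, and every $\theta_i$ is nonzero.

For a polynomial $P$, let $q_P$ be the density of the image of the signed measure $Pe^A dx$ under $L$. Let $I$ be the interior of the range of $L$. This interval contains zero and is unbounded.

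### 7.3 Relations Among Moments

Two properties of normal moments drive the rest of the proof.

**Lemma 7.2.** For a generic pair, in the coordinates (7.2):

1. If a monomial $P$ has degree at most two in each variable, then $q_P=q_h$ for some $h\in V$. In particular, (7.1) implies $\Lambda(P)=0$.
2. There is a linear form $h=\sum_ic_ix_i$ such that $q_h$ is continuous, vanishes outside $I$, and satisfies $l\,q_h(l)>0$ for every $l\in I\setminus\{0\}$.

**Proof.** For imaginary $z$, put $w_i=(1-2\lambda_iz)^{-1}$. Gaussian integration gives

$$
\int e^{zl}q_P(l)\,dl=\mathcal M(z)r_P(z),\qquad
\mathcal M(z)=\mathrm{const}\cdot e^{l_0z}\prod_iw_i^{1/2}e^{\theta_i^2(w_i-1)/2}.
$$

For a monomial, $r_P$ is a product over coordinates, and

$$
r_1=1,\qquad r_{x_i}=\theta_iw_i,\qquad r_{x_i^2}=w_i+\theta_i^2w_i^2.
$$

In part 1, $r_P$ is bounded at infinity and has poles of order at most two at the distinct points $1/(2\lambda_i)$. Partial fractions express it as a real linear combination of the functions $1,w_i,w_i^2$. Since $\theta_i\ne0$, this combination equals $r_h$ for some $h\in V$. Uniqueness of Fourier transforms proves part 1.

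For part 2, let $p$ have transform $\mathcal M(z)\prod_iw_i$. Equivalently, $p=q_{x_1\cdots x_d}/\prod_i\theta_i$. The image of $(x/\theta_i)e^{-(x-\theta_i)^2/2}dx$ under $x\mapsto x^2$ has density a positive multiple of

$$
e^{-y/2}\sinh(|\theta_i|\sqrt y),\qquad y>0.
$$

This function is strictly log-concave. Up to translation and a positive factor, $p$ is the convolution of these functions, rescaled by the $\lambda_i$. It is positive exactly on $I$.

Convolution preserves strict log-concavity here. Indeed, for $s_1<s_2$ and $t_1<t_2$, the composition formula of total positivity [9] reads

$$
\det[(F*G)(s_i-t_j)]=\iint_{y_1<y_2}\det[F(s_i-y_j)]\det[G(y_i-t_j)]\,dy_1dy_2.
$$

For strictly log-concave $F,G$, both determinants on the right are nonnegative. They are positive when all arguments lie in the respective intervals of positivity. Taking $(s_1,s_2)=(l,l+\varepsilon)$ and $(t_1,t_2)=(0,\varepsilon)$ shows that $\log(F*G)$ is concave and has no affine piece.

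The transform of $p$ is $O(|z|^{-3d/2})$, so $p\in C^1(\mathbb R)$. Put $\vartheta=p'(0)/p(0)$. Strict log-concavity shows that $\vartheta p-p'$ has the sign of $l$ on $I$. It vanishes outside $I$, and its transform is

$$
\mathcal M(z)(\vartheta+z)\prod_iw_i.
$$

Since $d\ge2$, the rational factor vanishes at infinity. Its poles are at most simple, so it is a linear combination of the $w_i$. It therefore equals $r_h$ for a linear form $h$. ∎

## 8. Independence of the Equilibrium Equations

The equations (7.1) have only one adjustable parameter, the scale $a$. We show that, unless the loss is of logistic type, they impose at least two independent constraints.

### 8.1 Classes with a Common Discriminant Function

Adding a constant to $A$ does not affect (7.1), so we now allow that freedom. For fixed $L$, let $\mathcal A_L$ consist of those $A\in V$ for which $e^{A+L/2}$ and $e^{A-L/2}$ have finite masses in the ratio $\pi:(1-\pi)$ and normalize to a generic pair.

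The derivative of the logarithm of the mass ratio in direction $\xi\in V$ is

$$
\beta(\xi)=\int\xi\,(p_1-p_2)\,dx.
$$

Genericity gives $\beta(x_i)\ne0$ for every $i$. Thus $\mathcal A_L$, when nonempty, is a smooth hypersurface with tangent space $\ker\beta$.

### 8.2 Dependence on the Scale

Call $a>0$ *regular* if $\pm al_0\notin\mathcal K$. For fixed $L$, all but finitely many scales are regular.

**Lemma 8.1.** For each polynomial $P$, the function $\Lambda(P)$ is $C^1$ in $A$, with derivative $\Lambda(P\xi)$ in direction $\xi$. At regular scales it is jointly $C^1$ in $(A,a)$. At each such point with $A\in\mathcal A_L$, we have $\partial_a\Lambda(x_i)\ne0$ for some $i$.

**Proof.** Dominated convergence gives the derivative in $A$ and its joint continuity. For the derivative in $a$, consider first

$$
\Psi(A,a)=\int\psi(aL)F\,dx,\qquad F=Pe^{A+L/2},
$$

and put $Q(l)=\int_{L<l}F\,dx$. Since $L-l_0$ is homogeneous of degree two, rescaling $x$ gives, for $l\ne l_0$,

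$$
(l-l_0)Q'(l)=\frac12\int_{L<l}\operatorname{div}(xF)\,dx.
$$

Hence $Q'(l)=e^{l/2}q_P(l)$ is jointly continuous in $(A,l)$ away from $l_0$. The divergence has Gaussian decay and total integral zero. Therefore $Q'$ decays exponentially as $|l|\to\infty$, locally uniformly in $A$.

Regard $\phi''$ as a positive measure, so that $\psi(t)=\phi''((t,\infty))$. Near a regular scale $a_0$, split this measure into a part with a continuous compactly supported density and a part $\nu$ that vanishes near $a_0l_0$. The contribution of the first part to $\Psi$ can be differentiated directly. By Fubini's theorem, the second contributes $\int Q(y/a)\,\nu(dy)$, which can be differentiated using the bounds on $Q'$. Both derivatives are jointly continuous, and together they give

$$
\partial_a\Psi=-a^{-2}\int yQ'(y/a)\,\phi''(dy).
$$

Apply the same calculation to $-L$ and subtract. We obtain

$$
\partial_a\Lambda(P)=-\int l\,q_P(l)\,\omega(dl).\tag{8.1}
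$$

Here $\omega$ is the sum of $\omega_1$ and its reflection, where $\omega_1$ is $a^{-1}e^{l/2}$ times the image of $\phi''$ under $y\mapsto y/a$. Thus $\omega$ is positive, nonzero and even, and it has no atom at $0$ or $l_0$.

The interval $I$ contains at least one of the two open half-lines from zero, so $\omega(I\setminus\{0\})>0$. Consequently, (8.1) is negative for the linear form of Lemma 7.2(2). This proves the last assertion. ∎

### 8.3 Equilibrium Is Exceptional

**Lemma 8.2.** Suppose that $\phi$ is not of logistic type. For each $L$, the set of $A\in\mathcal A_L$ for which (7.1) has a solution $a>0$ has measure zero in $\mathcal A_L$.

**Proof.**

**Step 1: A first nonzero moment exists.** Suppose that $\Lambda$ annihilates every polynomial. The function $\chi_a(L)e^A$ has Gaussian decay. Its Fourier transform is therefore entire, and all its derivatives at zero vanish. Hence $\chi_a(L)=0$ almost everywhere. Since $\chi_a$ is continuous outside a finite set, it vanishes almost everywhere on $I$. By oddness, it vanishes almost everywhere on $\mathbb R$. This is (2.3) with $\gamma=1/a$, a contradiction.

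The solutions $(A,a)$ of (7.1) are thus covered by the sets $\mathcal Z_n$, $n\ge3$, on which $\Lambda$ annihilates all polynomials of degree below $n$ but not all polynomials of degree $n$. Fix a point of $\mathcal Z_n$, and keep its coordinates (7.2) fixed during the following differentiations.

**Step 2: One constraint varies along $\mathcal A_L$.** Choose a monomial of degree $n$ on which $\Lambda$ is nonzero. Factor it as $P\xi_0$, with $\deg\xi_0=2$. The direction

$$
\xi=\xi_0-\frac{\beta(\xi_0)}{\beta(x_1)}x_1
$$

is tangent to $\mathcal A_L$. Since $Px_1$ has degree $n-1$,

$$
\partial_\xi\Lambda(P)=\Lambda(P\xi_0)\ne0.\tag{8.2}
$$

The function $\Lambda(P)$ vanishes on $\mathcal Z_n$. For each fixed $a$, the corresponding slice of $\mathcal Z_n$ is therefore locally contained in a hypersurface of $\mathcal A_L$. This disposes of the finitely many irregular scales.

**Step 3: At a regular scale there are two independent constraints.** Choose $i$ with $\partial_a\Lambda(x_i)\ne0$, using Lemma 8.1.

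Suppose first that $\Lambda(x_i^3)=0$. Lemma 7.2(1) then gives $\Lambda(x_i\xi)=0$ for every $\xi\in V$. The differential of $\Lambda(x_i)$ is consequently a nonzero multiple of $da$. By (8.2), it is independent of the differential of $\Lambda(P)$.

Suppose instead that $\Lambda(x_i^3)\ne0$. Choose $j\ne i$, and consider the tangent directions

$$
\xi_r=x_i^r-\frac{\beta(x_i^r)}{\beta(x_j)}x_j,\qquad r=1,2.
$$

Lemma 7.2(1) gives $\Lambda(x_ix_j)=\Lambda(x_i^2x_j)=0$. The derivatives of $\Lambda(x_i)$ and $\Lambda(x_i^2)$ in these two directions therefore form the invertible matrix

$$
\begin{pmatrix}0&\Lambda(x_i^3)\\\Lambda(x_i^3)&\Lambda(x_i^4)\end{pmatrix}.
$$

In either case, two $C^1$ functions that vanish on $\mathcal Z_n$ have independent differentials on $\mathcal A_L\times(0,\infty)$. By the implicit function theorem, the regular part of $\mathcal Z_n$ is covered by countably many $C^1$ manifolds of dimension $\dim\mathcal A_L-1$. Their projections to $\mathcal A_L$ are null. Taking the union over $n$ completes the proof. ∎

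## 9. The Inverse Problem for Normal Classes

The preceding lemmas show that there is no intermediate behavior between success on all normal pairs and failure on almost all nontrivial ones.

**Theorem 9.1.** Fix $d\ge2$, a prior $\pi\in(0,1)$, and a loss of at most polynomial growth. Train (2.2) with the quadratic kernel and with possibly data-dependent costs satisfying $NC_N\to\infty$ almost surely.

1. If the loss is of logistic type, then for every normal pair,
$$
\mathcal E(\hat f_N)\longrightarrow0\qquad\text{almost surely}.
$$
2. Otherwise, for Lebesgue-almost every nontrivial pair $(\mu_1,\Sigma_1,\mu_2,\Sigma_2)$, there is $\varepsilon_0>0$ such that
$$
\liminf_{N\to\infty}\mathcal E(\hat f_N)\ge\varepsilon_0\qquad\text{almost surely}.
$$

The exceptional null set and $\varepsilon_0$ do not depend on the costs.

**Proof.** Part 1 is Lemma 7.1(1).

For part 2, the manifold $\{(A,L):A\in\mathcal A_L\}$ is diffeomorphic to the product of the set of generic pairs with $\mathbb R$. The last coordinate is the free additive constant in $A$. Since $\beta\ne0$, the projection $(A,L)\mapsto L$ is a submersion on this manifold.

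The equations (7.1) are continuous in $(A,L,a)$ by dominated convergence. The set of $(A,L)$ admitting a solution is therefore $\sigma$-compact, and hence measurable. Lemma 8.2 shows that it is null in every fiber. By Fubini's theorem in local coordinates, it is null in the manifold. It is also invariant under adding constants to $A$, so it corresponds to a null set of generic pairs. Lemma 7.1(2) applies to every remaining generic pair. ∎

### 9.1 The Quadratic Support Vector Machine

Equal priors and the squared hinge loss give the setting of [14].

**Corollary 9.2.** In every dimension $d\ge2$ and for every fixed $C>0$, the quadratic support vector machine with hinge or squared hinge loss fails to attain the minimum error for almost every pair of equally likely normal classes. With the same kernel and cost, the logistic loss attains it for every such pair.

**Proof.** With equal priors, every pair of distinct densities is nontrivial. Apply Theorem 9.1. ∎

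### 9.2 Equal Covariance Matrices

The exceptional set is not empty. Suppose that $\pi=1/2$, $\Sigma_1=\Sigma_2$ and $\mu_1\ne\mu_2$. There are coordinates in which $e^A$ is proportional to the standard normal density and $L$ is a multiple of $x_1$.

Let $a>0$ minimize $R(aL)$. Then $\Lambda(x_1)=0$. All the other equations in (7.1) follow from independence of the coordinates and oddness of $\chi_a$. For the squared hinge loss, $R$ is strictly convex, so $aL$ is its unique minimizer. The proof of Lemma 7.1 then gives $\mathcal E(\hat f_N)\to0$ almost surely. This agrees with the regularized equal-covariance experiments in Section 13 of [14].

## 10. Major Findings

Representing the discriminant function guarantees the minimum error in exactly two circumstances: the kernel is characteristic, or the loss is of logistic type. Thus the large-sample form of the inverse law in [14] holds for the Gaussian kernel on compact sets whenever the discriminant function is representable, at every bandwidth and every fixed cost. For the quadratic kernel, it fails on almost every pair of equally likely normal classes in dimension at least two. Identity (2.3) describes all the losses of polynomial growth that repair this failure.

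Bartlett and Tewari [2] showed that sparseness of a kernel machine limits its ability to estimate conditional probabilities. Theorem 6.1 shows that, for a non-characteristic kernel, a loss with a flat part also rules out a general guarantee of optimal decisions, even when the model is correct.

We have not determined the size of the excess error, and Theorem 9.1 does not cover dimension one.
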